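\documentclass[aps,prx,onecolumn,11pt]{revtex4-2}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\calN}{{\cal N}}
\newcommand{\calF}{{\cal F}}
\newcommand{\calD}{{\cal D}}
\newcommand{\calM}{{\cal M}}
\newcommand{\calX}{{\cal X}}
\newcommand{\calQ}{{\cal Q}}
\newcommand{\CE}{{\cal C}_{\rm E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tp}{{\mathsf T}}

\begin{document}

\title{The entanglement-assisted capacity region of quantum multiple-access channels with three or more senders is uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

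\begin{abstract}
We prove that, for every $s\ge3$, no algorithm approximates the entanglement-assisted (EA) classical capacity region of $s$-sender quantum multiple-access channels to within any fixed additive error. The channels are memoryless and finite-dimensional, their dimensions are part of the input, and each sender shares unlimited entanglement with the receiver only. More precisely, the largest combined rate of any nonempty proper subset of the senders is uncomputable, whereas that of all senders is known to have a single-letter formula. Hence the regularized formula of Shi, Hsieh, Guha, Zhang and Zhuang has no computable replacement, and the number of channel uses it needs has no computable bound. The proof encodes strategies for nonlocal games in the covariance of an input across channel uses. A dimension-free form of Cram\'er's theorem at low signal-to-noise ratio controls non-Gaussian inputs. The two-sender case is not settled here.
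\end{abstract}

\maketitle

\section{Introduction}

Shannon's formula turns the capacity of a discrete memoryless channel into a finite optimization problem~\cite{Shannon}. Most capacities of quantum channels are known only through regularized formulas, which involve arbitrarily many channel uses, and the regularization is in general necessary~\cite{Hastings,Cubitt}. Entanglement assistance (EA) is the great exception. When the sender and the receiver share unlimited entanglement, the classical capacity is a mutual information of one channel use~\cite{BSST}.

It is natural to ask whether this simplicity survives in a multiple-access channel (MAC), where several senders address one receiver. For classical inputs, Winter found a single-letter capacity region~\cite{Winter}. For quantum inputs, Hsieh, Devetak and Winter obtained a regularized EA region for two senders and asked whether it can be made single-letter~\cite{HDW}. Shi, Hsieh, Guha, Zhang and Zhuang proved the regularized formula for any number of senders~\cite{SHGZZ}. Shi and Zhuang then showed that the total rate of all senders is additive, extending the two-sender result of Ref.~\cite{HDW}. They left open the rates of proper subsets of the senders~\cite{SZ}.

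Meanwhile, several other capacities have turned out to be uncomputable. Early results concern channels with memory~\cite{EPG} and a restricted zero-error capacity~\cite{BMZ}. Xiao recently proved that the unassisted quantum capacity is uncomputable, by encoding a computation in a difference of two output entropies~\cite{Xiao}. For classical networks and the unassisted classical capacity, see Ref.~\cite{GaussNet} and the references therein. Nonlocal games enter MACs directly when the senders are entangled \emph{with each other}~\cite{LALS,PDB}. None of these results concerns the model of Refs.~\cite{HDW,SHGZZ}, in which the senders are independent and both the single-sender capacity and the total rate are computable.

In this work, we show that the EA capacity region of Ref.~\cite{SHGZZ} is uncomputable for every number $s\ge3$ of senders, when the channel dimensions are part of the input. For these $s$, we determine which of the $2^s-1$ maximal partial rates can be computed: only the total rate can. We reduce from the theorem ${\rm MIP}^*={\rm RE}$~\cite{MIP}, although the senders never play a game. A strategy of dimension $n$ appears as the covariance matrix of one sender's input over $n$ channel uses. The main technical task is an outer bound, uniform in $n$, which shows that no other input does appreciably better.

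\section{Results}

We first recall the capacity region and state the theorem. We then describe the three ingredients of the reduction: an uncomputable matrix problem, two channels built from it, and an evaluation of their rates at all block lengths. Proofs are in the appendices. Entropies $S$ and logarithms $\log$ are in bits.

\subsection{Uncomputability theorem for the EA MAC}

\subsubsection{Capacity region and partial capacities}

Let $\calN$ be a channel from $A_1\cdots A_s$ to $B$. Consider a pure product input $\phi=\otimes_k\phi_{A_k^nA_k'}$ to $n$ uses, where the receiver holds each $A_k'$. For $J\subseteq\{1,\dots,s\}$, write $A'[J]=\otimes_{k\in J}A_k'$ and evaluate on the output state
\begin{equation}
f_J(\calN^{\otimes n},\phi)=I(A'[J];B^n|A'[J^c])=I(A'[J];B^nA'[J^c]).
\end{equation}
Theorem 1 of Ref.~\cite{SHGZZ} states that the EA classical capacity region is
\begin{equation}
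\CE(\calN)=\overline{\bigcup_{n\ge1}\frac1n\,{\rm Conv}\bigcup_\phi
\Big\{R\in\R_{\ge0}^s:\ \sum_{k\in J}R_k\le f_J(\calN^{\otimes n},\phi)\ \ \forall J\Big\}}.
\label{eq:region}
\end{equation}
Put $C_J^{(n)}=\frac1n\max_\phi f_J(\calN^{\otimes n},\phi)$. The \emph{partial capacity} of $J$~\cite{SZ} is
\begin{equation}
C_J(\calN)=\max_{R\in\CE(\calN)}\sum_{k\in J}R_k=\sup_nC_J^{(n)}=\lim_{n\to\infty}C_J^{(n)};
\label{eq:partial}
\end{equation}
see Appendix~\ref{app:formal} for the equalities. We call a channel \emph{rational} if it is finite-dimensional and its Choi matrix has entries in $\mathbb Q(i)$. A sender is \emph{classical} if the channel begins by measuring that sender's input in a fixed basis.

\subsubsection{Main theorem}

\begin{theorem}[Uncomputability of the EA-MAC region]
\label{thm:main}
Fix $s\ge3$ and a nonempty proper subset $J$ of $\{1,\dots,s\}$. There is an algorithm that, given a Turing machine $\mathsf M$ and an integer $\Delta\ge1$, outputs a rational $s$-sender MAC $\calN$ and a rational number $r$ such that
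\begin{equation}
C_J(\calN)\ge r+\Delta\ \text{ if $\mathsf M$ halts},\qquad
C_J(\calN)\le r\ \text{ otherwise}.
\end{equation}
Only three senders have nontrivial inputs, and the senders in $J$ are classical.
\end{theorem}

\begin{corollary}
\label{cor}
Fix $s$ and $J$ as in Theorem~\ref{thm:main}, and any $\epsilon>0$, however large. On rational $s$-sender MACs of unrestricted dimensions:
\begin{enumerate}
\item[(i)] No algorithm computes $C_J$ to within $\epsilon$, or a rational polytope within Hausdorff distance $\epsilon$ of $\CE$.
\item[(ii)] No algorithm lists upper bounds on $C_J$ whose infimum is always at most $C_J+\epsilon$.
\item[(iii)] No computable function of the dimensions bounds the least $n$ with $C_J^{(n)}\ge C_J-\epsilon$.
\end{enumerate}
\end{corollary}

Three remarks are in order. First, the condition on $J$ is necessary, because $C_J=C_J^{(1)}$ when $J$ contains every sender~\cite[Theorem 1]{SZ}. Second, when $|J|\ge2$ our channel has just one quantum sender, whose own rate is not counted. With no quantum sender the region is single-letter~\cite{Winter}. Third, teleportation and superdense coding make the EA quantum capacity region equal to $\CE/2$, so it is uncomputable in the same sense.

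\subsection{Channels that encode a computation}

\subsubsection{A matrix problem}

One channel use will carry vectors in $\R^d$, and $n$ uses carry vectors in $\R^m=\R^d\otimes\R^n$, where $m=dn$. A $d\times d$ matrix $F$ acts on $\R^m$ as $F\otimes I_n$. For random vectors and matrices we use the normalized quantities
\begin{equation}
\langle X,Y\rangle=\frac1m\E[X\cdot Y],\qquad \|X\|^2=\langle X,X\rangle,\qquad \|M\|_2^2=\frac1m\Tr M^\tp M.
\end{equation}
The operator norm is $\|\cdot\|_\infty$. The letter $C$ without a subscript denotes an absolute constant, which may change from line to line. In particular, it never depends on $d$ or $n$.

Given real $d\times d$ matrices $F,L,L'$, define
\begin{equation}
L_P=LP+L'(I-P),\qquad M_P=L_PF^\tp,\qquad
\kappa=\sup_{n\ge1}\ \sup_{0\le P\le I}\|M_P\|_2^2,
\label{eq:kappa}
\end{equation}
where $P$ ranges over real symmetric $m\times m$ matrices.

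\begin{proposition}
\label{prop:matrix}
From a Turing machine $\mathsf M$ one can compute $d$, matrices $F,L,L'$ with real algebraic entries and operator norms at most $1/10$, and rationals $\kappa_0>\kappa_1$, such that $\kappa\ge\kappa_0$ if $\mathsf M$ halts and $\kappa\le\kappa_1$ otherwise.
\end{proposition}

From now on $F,L,L'$ obey this norm bound, so $\|M_P\|_\infty\le1$ and $\kappa\le1$.

\subsubsection{Two phase channels}

Let $\eta$ be the reciprocal of a large integer, and set
\begin{equation}
a=\eta^9,\qquad\delta=a^5,\qquad T=\delta^{-6},\qquad Q=T^7,\qquad \calX=T^{-1}\Z\cap[-T,T].
\end{equation}
Rounding a centered Gaussian of variance at most $2$ to $\calX$ has root-mean-square error at most $C/T$. Approximate the law of a rounded standard Gaussian, to within $CT^{-4}$ in total variation, by a law $\nu$ on $\calX$ whose probabilities are multiples of $1/Q$. Then $\nu$ can be coupled to a standard Gaussian with root-mean-square error $C/T$. It is the image of the uniform law under some map $\varphi:\Z_Q\to\calX$.

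Write $[\,\cdot\,]$ for coordinatewise rounding to $\delta\Z$, and let $\Theta=(I+2a^2FF^\tp)^{-1/2}$. For $x,x',w,w'\in\calX^d$, define
\begin{equation}
y=[x+x'+w'],\qquad v_1=\Theta\big(w+aF(x+x'-w')\big),\qquad v_2=a(Lx+L'x').
\label{eq:signals}
\end{equation}
Let $v=(v_1,v_2)$, and let $z=(z_1,z_2)$ range over $\calX^{2d}$.

\emph{Channel I}, with $J=\{1,2\}$. Sender 1 inputs classical symbols $x$ and $k\in\Z_Q^{2d}$. Sender 2 inputs a classical symbol $x'$. Sender 3 inputs a quantum register with basis $|z\rangle$. The channel draws a uniform $o\in\Z_Q^{2d}$, sets $(w,w')=\varphi(k+o)$ coordinatewise, and applies $|z\rangle\mapsto e^{iv\cdot z}|z\rangle$. It outputs $o$, $y$ and the quantum register.

\emph{Channel II}, with $J=\{1\}$. Sender 1 inputs classical symbols $z$ and $k\in\Z_Q^d$. Senders 2 and 3 input quantum registers with bases $|x\rangle$ and $|x'\rangle$. The channel appends a register with basis $|w,w'\rangle$, prepared in $2d$ copies of $\sum_u\sqrt{\nu(u)}|u\rangle$. It multiplies $|x,x',w,w'\rangle$ by $e^{iv\cdot z}e^{2\pi ik\cdot y/(\delta Q)}$ and outputs all these registers.

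Both channels lead to the same entropic quantity. For random vectors $V,Z$, let $E(V;Z)$ be the entanglement entropy of the unit vector
\begin{equation}
e^{iv\cdot z}\in L^2({\rm law}\,V)\otimes L^2({\rm law}\,Z).
\end{equation}
If $Y$ is jointly distributed with $V$, let $E(V;Z|Y)$ be the average of this entropy over the conditional laws of $V$ given $Y$. For $n$ uses, take independent $X,X'\in\calX^m$ and $Z\in\calX^{2m}$, each with an arbitrary law. Let $W,W'$ be independent of them and of each other, with law $\nu^{\otimes m}$. Define $Y$ and $V$ by Eq.~\eqref{eq:signals}.

\begin{lemma}
\label{lem:channels}
For either channel and any product input $\phi$, let $X,X',Z$ have the laws obtained by measuring the corresponding input registers. Then
\begin{equation}
f_J(\calN^{\otimes n},\phi)\le S(Y)+E(V;Z|Y).
\end{equation}
Every triple of laws arises from an input for which equality holds.
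\end{lemma}

\subsubsection{Evaluation of the rates}

We charge each channel use the nonnegative cost
\begin{align}
c(x,x',z)&=\E_{w,w'}\Big[c_0(y)+\tfrac23|v_1|^2\Big]+\tfrac23d+\tfrac13|z_1|^2+\eta^{-1}|z_2|^2,\\
c_0(y)&=d\log\frac{\sqrt{4\pi}}{\delta}+\frac{\log e}{4}\Big(|y|^2+\frac{d\delta^2}{12}\Big),\nonumber
\end{align}
where $w,w'$ have independent coordinates of law $\nu$. Put $\gamma=\frac1m\big(\sum_{i=1}^n\E\,c_0(Y_i)-S(Y)\big)$. Then $m\gamma$ is the relative entropy, with respect to ${\sf N}(0,2I)$, of $Y$ plus independent uniform noise on $[-\delta/2,\delta/2]^m$. In particular $\gamma\ge0$. The bound of Lemma~\ref{lem:channels} minus the expected total cost, divided by $m$, is
\begin{equation}
\calF=-\gamma+\frac1mE(V;Z|Y)-\frac23-\frac23\|V_1\|^2-\frac13\|Z_1\|^2-\frac1\eta\|Z_2\|^2.
\label{eq:F}
\end{equation}
Let $\calF^*$ be its supremum over $n$ and the three laws.

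\begin{proposition}
\label{prop:value}
For all $\eta$ below an absolute constant,
\begin{equation}
\Big|\calF^*-\frac29\eta a^4\kappa\Big|\le C\eta^2a^4\log\frac1\eta .
\end{equation}
\end{proposition}

The mechanism is as follows. The term $-\gamma$ forces $X+X'$ to be nearly white. The covariances of $X$ and $X'$ are then close to $P$ and $I-P$, where $P$ is free and may couple different channel uses. The cross-covariance of $V_2$ and $V_1$ is about $a^2M_P$. By giving $Z_2$ and $Z_1$ a matching correlation, the remaining sender raises $\calF$ by an amount proportional to $\|M_P\|_2^2$.

Finally, the cost can be built into the channel by a variant of Shor's channel extension~\cite{Shor}.

\begin{lemma}
\label{lem:cost}
For either channel, with its set $J$, and any rational $\epsilon>0$, one can compute a rational three-sender MAC $\calN'$ and an integer $c_*$ such that $|C_J(\calN')-c_*-d\calF^*|\le\epsilon$. The senders in $J$ remain classical.
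\end{lemma}

\section{Discussion}

We have shown that, with three or more senders and unrestricted finite dimensions, Eq.~\eqref{eq:region} cannot be replaced by any expression that an algorithm can evaluate. Truncating the regularization still gives inner bounds that converge to the region. By Corollary~\ref{cor}, no computable sequence of outer bounds can meet them for every channel.

The main remaining case is $s=2$. Our outer bound needs two independent senders whose inputs sum to nearly white noise, and a third on the other side of the phase interaction. We do not know how to merge any two of these roles. The dimensions of our channels grow with the Turing machine, so computability at fixed dimensions is also left open. Nor does the theorem exclude exact solutions for special families, such as the bosonic thermal-loss MAC studied in Refs.~\cite{SHGZZ,SZ}.

\appendix

\section{Details of the formalism}
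\label{app:formal}

\subsection{Partial capacities}

Equation~\eqref{eq:region} gives $C_J\le\sup_nC_J^{(n)}$. For the converse, number the senders so that $J=\{1,\dots,j\}$, and set $R_k=I(A_k';B^nA_{k+1}'\cdots A_s')$. For every set $K$ of senders, data processing, the chain rule and the independence of the $A_k'$ give
\begin{equation}
\sum_{k\in K}R_k\le\sum_{k\in K}I\big(A_k';B^nA'[K^c\cup\{k+1,\dots,s\}]\big)=f_K,
\end{equation}
with equality for $K=J$. Thus $R/n\in\CE$ and $C_J\ge C_J^{(n)}$. The sequence $nC_J^{(n)}$ is superadditive, so the supremum is a limit. It follows that $C_J(\calN^{\otimes t})=tC_J(\calN)$.

\subsection{Elementary properties of $E$}

The quantity $E(V;Z)$ can be computed on any probability spaces carrying $V$ and $Z$. It is symmetric, and $E(MV;Z)=E(V;M^\tp Z)$ for any matrix $M$. Adding a constant to $V$ is a local unitary and leaves it unchanged. It is the entropy of the mixture of the vectors $e^{iv\cdot Z}$ over $v\sim V$, so further conditioning can only decrease it. In particular,
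\begin{equation}
E(V;Z|Y)\le E(V-\psi(Y);Z),\qquad E(V;Z)\le E(V+V';Z)
\label{eq:mono}
\end{equation}
for every function $\psi$ and every $V'$ independent of $V$.

\subsection{Proof of Lemma~\ref{lem:channels}}

By data processing, $f_J$ is at most the mutual information between the measured inputs of $J$ and $B^nA'[J^c]$. Equality holds when the references of $J$ hold copies of those inputs. A quantum sender's state has the form $\sum_u\sqrt{p(u)}|u\rangle|\phi_u\rangle$. The vectors $|u\rangle|\phi_u\rangle$ are orthonormal, and the channel only multiplies them by phases. We identify their span with $L^2(p)$.

For Channel I, let $\mathsf R$ be the quantum register together with its reference. The offset $O$ is independent of the inputs. Given $O$ and the classical inputs, $Y\mathsf R$ is pure. The mutual information is therefore $S(Y\mathsf R|O)\le S(Y\mathsf R)$. Since $K+O$ is uniform and independent of $(X,X')$, we have $S(Y\mathsf R)=S(Y)+E(V;Z|Y)$. If $K$ is uniform and independent of $X$, then $O$ is independent of $Y\mathsf R$, and equality holds.

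For Channel II, the receiver's state is pure given the classical inputs, so the mutual information is the entropy of the average state. Dephasing the value of $Y$ cannot decrease this entropy. It removes the phases that depend on $K$ and leaves a state of entropy $S(Y)+E(V;Z|Y)$. If $K$ is uniform and independent of $Z$, the average state is already dephased, because $Q$ exceeds the range of each coordinate of $y/\delta$.

\subsection{Proof of Lemma~\ref{lem:cost}}

Choose an integer $c_*\ge1$ and a rational-valued function $0\le\hat c\le c_*$ with $|\hat c-c|\le\epsilon/2$. Let $t$ be a large integer and $p=c_*/t$. Approximate the phases of $\calN$ by points of $\mathbb Q(i)$ on the unit circle, and the appended state by a rational unit vector. This gives a rational channel $\hat\calN$ with $\|\hat\calN-\calN\|_\diamond\le p$.

Give sender 1, who belongs to $J$, a further $t$ classical input bits. With probability $1-p$, the channel $\calN'$ discards them and applies $\hat\calN$. Otherwise it measures all inputs. It then outputs a success flag and the $t$ bits with probability $1-\hat c/c_*$, and a failure flag otherwise. The three kinds of output lie in orthogonal subspaces.

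Let $\calN''$ be the same channel with the $t$ bits withheld. Its output $B''$ has dimension $\dim B+2$, and $\|\calN''-\calN\|_\diamond\le3p$. We use Theorem 11 of Leung and Smith~\cite{LS}: if two channels with output dimension $d_B$ are at diamond distance at most $q\le1/2$, their $n$-use output entropies, including any reference, differ by at most $n(4q\log d_B+2h_2(q))$ on every input. Here $h_2$ is the binary entropy. Since $f_J=S(A'[J])+S(B^nA'[J^c])-S(B^nA')$, we can compute a $t$ for which
\begin{equation}
|f_J(\calN''^{\otimes n},\phi)-f_J(\calN^{\otimes n},\phi)|\le n\epsilon/2\qquad\text{for all }n,\phi.
\end{equation}
Let $\mathsf U$ be the string of delivered bits. The chain rule gives
\begin{equation}
f_J(\calN'^{\otimes n},\phi)=I(A'[J];B''^nA'[J^c])+I(A'[J];\mathsf U|B''^nA'[J^c]).
\end{equation}
The first term is at most $f_J$ for $\calN''$, with the extra input register counted as part of sender 1's reference. Since $\mathsf U$ is classical and $B''^n$ determines its length, the second is at most the expected length, $nc_*-\sum_i\E\,\hat c(X_i,X_i',Z_i)$. Both bounds are attained when the extra register is maximally entangled with a separate part of the reference. Lemma~\ref{lem:channels} and Eq.~\eqref{eq:partial} finish the proof.

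\section{Proof of Proposition~\ref{prop:matrix}}
\label{app:matrix}

We use ${\rm MIP}^*={\rm RE}$ in the following form~\cite{MIP}; see also \cite[Lemma 3.2]{MRV}. From $\mathsf M$ one can compute a finite two-player game with a rational question distribution $\pi$. If $\mathsf M$ halts, projective measurements on a finite-dimensional maximally entangled state win with certainty. Otherwise every finite-dimensional strategy wins with probability at most $1/2$.

\emph{A quadratic loss.} We first replace the measurement constraints by penalties, in the spirit of the reductions to independent-set problems in Refs.~\cite{MRV,MSS}. Take the two players' question sets to be disjoint, with $\ell$ answers per question. Let $d$ be the number of labels $u=(q,\alpha)$, where $q$ is a question and $\alpha$ an answer. For real symmetric $n\times n$ matrices $0\le P_u\le I$, put $\Pi_q=\sum_\alpha P_{q\alpha}$, $\tr=\Tr/n$, $\lambda=16\ell^4$, and
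\begin{equation}
{\rm loss}=\sum_{q,q'}\pi(q,q')\sum_{(\alpha,\alpha')\ {\rm rejected}}\tr P_{q\alpha}P_{q'\alpha'}+\lambda\sum_q\tr(\Pi_q-I)^2 .
\end{equation}
If $\mathsf M$ halts, some family of projections has zero loss. To obtain it, transpose the second player's projections and represent complex matrices by real ones of twice the size.

Suppose that $\mathsf M$ does not halt, and let $e^2=\max_q\tr(\Pi_q-I)^2$. Conjugate each $P_{q\alpha}$ by $\max(\Pi_q,I)^{-1/2}$, defined by functional calculus. For each $q$, add $(I-\Pi_q)_+$ to one of the resulting matrices. This produces POVMs. Each matrix moves by at most $2e$ in the norm $(\tr M^2)^{1/2}$, because $1-x^{-1/2}\le(x-1)/2$ for $x\ge1$. On a maximally entangled state these POVMs lose with probability at least $1/2$. Hence
\begin{equation}
{\rm loss}\ge\tfrac12-4\ell^2e+\lambda e^2\ge\tfrac14 .
\end{equation}
All quadratic coefficients of the loss are nonnegative. So for a symmetric $d\times d$ matrix $\Omega$ with algebraic entries,
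\begin{equation}
{\rm loss}=\sum_{u,v}\Omega_{uv}^2\tr P_uP_v-2\lambda\sum_u\tr P_u+\lambda d/\ell .
\end{equation}

\emph{A single matrix variable.} Choose an integer $t>\|\Omega\|_\infty$ with $t^2\ge16d\|\Omega\|_\infty^4$, and let $D=t\,{\rm diag}(1,\dots,d)$. For $0\le P\le I$ on $\R^d\otimes\R^n$, define
\begin{equation}
\calQ(P)=\frac1n\Tr\big[PDPD-PD^2-P\Omega P\Omega+2\lambda P\big]-\lambda d/\ell .
\end{equation}
For a block-diagonal projection $P=\oplus_uP_u$, this equals $-{\rm loss}$. Thus $\sup\calQ\ge0$ if $\mathsf M$ halts.

For general $P$, let $P_u$ be its diagonal blocks, let $P^\perp=P-\oplus_uP_u$, and put $b^2=\Tr(P^\perp)^2/n$. Since $P^2\le P$,
\begin{equation}
\Tr[PDPD-PD^2]\le-\tfrac12\Tr\,(PD-DP)^\tp(PD-DP)\le-\tfrac12nt^2b^2 .
\end{equation}
By Cauchy--Schwarz, deleting $P^\perp$ changes $\frac1n\Tr P\Omega P\Omega$ by at most $2\sqrt d\,\|\Omega\|_\infty^2b$. Maximizing over $b$ gives $\calQ(P)\le-{\rm loss}+2d\|\Omega\|_\infty^4/t^2$. Thus $\sup\calQ\le-1/8$ if $\mathsf M$ does not halt.

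\emph{The form \eqref{eq:kappa}.} Both $D+\Omega$ and $D-\Omega$ are positive definite. Set $F=(D-\Omega)^{1/2}$ and $L_0=(D+\Omega)^{1/2}$. Define $L'$ by $2F^2L'^\tp L_0=2\lambda I-D^2$, and put $L=L_0+L'$. Then $M_P=(L_0P+L')F$, and
\begin{equation}
\Tr M_PM_P^\tp=\Tr\big[P(D+\Omega)P(D-\Omega)+P(2\lambda I-D^2)\big]+n\Tr_{\R^d}L'F^2L'^\tp .
\end{equation}
The mixed terms in $D$ and $\Omega$ cancel. So $\|M_P\|_2^2$ equals $\calQ(P)/d$ plus a computable constant independent of $n$ and $P$. Multiplying $F,L,L'$ by a small rational number gives the norm bound and preserves a computable gap.

\section{Three dimension-free estimates}
\label{app:estimates}

\subsection{Continuity of $E$}

The first estimate adapts the standard entangling-rate calculation for product Hamiltonians~\cite{CLVV,Bravyi}.

\begin{lemma}
\label{lem:cont}
Let $V,V'$ be jointly distributed and square-integrable. Let $Z,Z'$ be jointly distributed and take finitely many values. Then
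\begin{equation}
|E(V;Z)-E(V';Z)|\le3m\|V-V'\|\,\|Z\|,\qquad |E(V;Z)-E(V;Z')|\le3m\|V\|\,\|Z-Z'\| .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Psi_t=\exp(i\chi+itV\cdot Z)$, where $\chi$ is any real function on the product of the two probability spaces and the second space is finite. It suffices to show that the entanglement entropy of $\Psi_t$ is Lipschitz in $t$ with constant $3m\|V\|\|Z\|$.

Let $\rho_t$ be the reduced state on the second factor, and let $\Psi_t=\sum_j\sqrt{p_j}\,e_j\otimes e_j'$ be a Schmidt decomposition with all $p_j>0$. For $\epsilon>0$,
\begin{equation}
\frac{d}{dt}\Tr(\rho_t+\epsilon)\ln(\rho_t+\epsilon)
=i\sum_{l,j,k}\sqrt{p_jp_k}\,\ln\frac{p_j+\epsilon}{p_k+\epsilon}\,(e_j,V_le_k)(e_j',Z_le_k'),
\end{equation}
where $l$ labels coordinates and $(\cdot,\cdot)$ is the $L^2$ inner product. The geometric mean is at most the logarithmic mean, so the scalar prefactor has modulus at most $|p_j-p_k|\le p_j+p_k$. Since $|\Psi_t|=1$ pointwise, $\sum_{l,j,k}(p_j+p_k)|(e_j,V_le_k)|^2\le2\E|V|^2$, and similarly for $Z$. Cauchy--Schwarz bounds the derivative by $2m\|V\|\|Z\|$. Integrate, let $\epsilon\to0$, and use $2/\ln2<3$.
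\end{proof}

\subsection{A bound for nearly Gaussian signals}

Let $g(x)=(x+1)\log(x+1)-x\log x$. A bosonic mode with mean photon number $x$ has entropy at most $g(x)$. Rescaling the quadratures, with $[\hat q,\hat p]=i$, bounds the entropy by $g\big(\sqrt{\langle\hat q^2\rangle\langle\hat p^2\rangle}-\frac12\big)$. Equality holds for centered Gaussian states with uncorrelated quadratures~\cite{HW}.

If $U$ has density $p$, then $E(U;Z)$ is the entropy of the wave function $\sqrt p$ after a random momentum displacement $Z$. Hence, if $U$ is standard Gaussian and $Z$ is centered Gaussian with covariance eigenvalues $t_j$,
\begin{equation}
E(U;Z)=\sum_j\tilde g(t_j),\qquad \tilde g(t)=g\Big(\sqrt{t+\tfrac14}-\tfrac12\Big),\qquad \tilde g(2)=2,\quad \tilde g'(2)=\tfrac13 .
\label{eq:gauss}
\end{equation}

\begin{lemma}
\label{lem:gauss}
Let $U=(U_1,U_2)\in\R^m\oplus\R^m$ have a density $p$ that is a finite mixture of nondegenerate Gaussians. Let $Z=(Z_1,Z_2)$ take finitely many values. Put
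\begin{equation}
\varrho=-\nabla\ln p(U),\qquad\iota=\|\varrho-U\|^2,\qquad\tau=\big\|(\E Z_1Z_1^\tp)^{1/2}-\sqrt2I\big\|_2 .
\end{equation}
Then
\begin{equation}
\frac1mE(U;Z)\le\frac23+\frac23\|U_1\|^2+\frac13\|Z_1\|^2-\frac{\tau^2}{12}+2\iota+g(\iota+\|Z_2\|^2).
\end{equation}
\end{lemma}

\begin{proof}
Rotate the first block so that $\E Z_1Z_1^\tp$ is diagonal. By subadditivity it suffices to bound the entropy of each mode. For one mode, let $\sigma,\sigma',t,\iota_0$ be the second moments of the corresponding coordinates of $U,\varrho,Z,\varrho-U$. Integration by parts shows that the coordinates of $U$ and $\varrho$ have mixed moment $1$. This and Cauchy--Schwarz give
\begin{equation}
\sigma+\sigma'=2+\iota_0,\qquad|\sqrt\sigma-1|\le\sqrt{\iota_0},\qquad|\sqrt{\sigma'}-1|\le\sqrt{\iota_0}.
\label{eq:moments}
\end{equation}
The mode has $\langle\hat q^2\rangle=\sigma$ and $\langle\hat p^2\rangle=\Pi:=\sigma'/4+t$.

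In the second block, use the number operator $\hat q^2/4+\hat p^2-1/2$, whose mean is $\iota_0/4+t$. By concavity of $g$, these modes contribute at most $m\,g(\iota+\|Z_2\|^2)$.

In the first block, the tangent bound $g(x)\le x+1$ bounds the entropy of a mode by
\begin{equation}
\frac12+\sqrt{\sigma\Pi}=\frac23+\frac23\sigma+\frac t3+\frac{\iota_0}{12}-\frac13\Big(\sqrt\Pi-\frac32\sqrt\sigma\Big)^2 .
\label{eq:mode}
\end{equation}
By Eq.~\eqref{eq:moments},
\begin{equation}
|\sqrt t-\sqrt2|\le\sqrt2\,\Big|\sqrt{t+\tfrac14}-\tfrac32\Big|\le\sqrt2\Big(\big|\sqrt\Pi-\tfrac32\sqrt\sigma\big|+2\sqrt{\iota_0}\Big).
\end{equation}
So the last term of Eq.~\eqref{eq:mode} is at most $-\frac1{12}(\sqrt t-\sqrt2)^2+\frac43\iota_0$. Summing over the modes proves the claim.
\end{proof}

\subsection{Cram\'er's theorem at low signal-to-noise ratio}

Cram\'er's theorem says that independent summands of a Gaussian are Gaussian~\cite{Cramer}. Its stability after Gaussian smoothing, in one dimension, is studied in Ref.~\cite{BCG}. We need a statement that is uniform in the dimension. It says that a summand of a nearly Gaussian vector has a nearly linear optimal estimator in strong noise.

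\begin{lemma}
\label{lem:cramer}
Let $\xi,\xi'$ be independent, centered, square-integrable vectors in $\R^m$. Let $G$ be a standard Gaussian vector on the same probability space, and let $0\le\Sigma\le I$. Suppose that
\begin{equation}
\|\xi+\xi'-G\|\le\omega,\qquad\|\E\,\xi G^\tp-\Sigma\|_2\le\omega .
\end{equation}
Put $Y_r=N+r\xi$, where $N$ is an independent standard Gaussian vector. Then, for $0<a\le\theta\le1/4$,
\begin{equation}
\big\|\E[\xi|Y_a]-a\Sigma Y_a\big\|^2\le C(\theta a^2+\theta^{-8}\omega^2).
\label{eq:cramer}
\end{equation}
\end{lemma}

\begin{proof}
In this proof information is measured in nats. Put $\zeta=G-\xi-\xi'$, $\sigma=\|\Sigma\|_2^2\le1$ and $u(r)=\|\E[\xi|Y_r]\|^2$. The function $u$ is nondecreasing, and $\|\xi\|\le1+\omega$.

\emph{Preliminary bounds.} A law with mean $\mu$ has relative entropy at least $|\mu|^2/2$ from the standard Gaussian. Therefore
\[
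\tfrac m2\|\E[G|Y_r]\|^2\le I(G;Y_r)\le I(\xi;Y_r)\le\tfrac m2r^2\|\xi\|^2 .
\]
As $\E[\xi'|Y_r]=0$, we get $\sqrt{u(r)}\le r(1+\omega)+\omega$. The left side of Eq.~\eqref{eq:cramer} is thus at most $C(a^2+\omega^2)$, which settles the case $\omega\ge\theta^4a$. Assume from now on that $\omega\le\theta^4a$ and $0\le r\le2a$. Then $\|\xi\|\le2$ and $u(r)\le Ca^2$.

Independence gives $\langle\xi,\Sigma\xi\rangle=\langle\xi,\Sigma(G-\zeta)\rangle\ge\sigma-3\omega$. Expanding the square,
\begin{align}
0\le\big\|\E[\xi|Y_r]-r\Sigma Y_r\big\|^2&=u(r)-2r^2\langle\xi,\Sigma\xi\rangle+r^2\sigma+r^4\|\Sigma\xi\|^2\nonumber\\
&\le u(r)-r^2\sigma+C\theta^2a^2 .
\label{eq:expand}
\end{align}
It remains to show that $u(a)\le a^2\sigma+C\theta a^2$.

\emph{A convex potential.} The log-density of $Y_r$ relative to the standard Gaussian is the convex function
\[
\Phi_r(y)=\ln\E\exp\big(r\,y\cdot\xi-r^2|\xi|^2/2\big),\qquad\nabla\Phi_r(Y_r)=r\,\E[\xi|Y_r].
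\]
Let $\calD(r)=\frac1m\E\,\Phi_r(Y_r)=\frac12r^2\|\xi\|^2-\frac1mI(\xi;Y_r)$. The identity $\frac d{dr}I(\xi;Y_r)=r\,\E|\xi-\E[\xi|Y_r]|^2$ of Guo, Shamai and Verd\'u~\cite{GSV} gives $\calD'(r)=ru(r)$. In particular $0\le\calD'\le Ca^3$, and $\calD(0)=0$.

\emph{Exchanging two summands.} Let $(\tilde\xi,\tilde G)$ be a conditionally independent copy of $(\xi,G)$ given $\xi'$, and put $\tilde\zeta=\tilde G-\tilde\xi-\xi'$. Since $\xi$ is independent of $\xi'$, the vector $\tilde\xi$ is independent of $(\xi,G)$, and $\xi$ is independent of $(\tilde\xi,\tilde G)$. With a fresh standard Gaussian $N'$, set $G_r=rG+\sqrt{1-r^2}N'$ and $\tilde G_r=r\tilde G+\sqrt{1-r^2}N'$. For $\epsilon=\theta^2a$ and $r\ge\epsilon$, define
\[
Y^+=G_r+r\tilde\xi,\qquad Y^-=\tilde G_r+(r-\epsilon)\xi .
\]
These have the laws of $Y_r$ and $Y_{r-\epsilon}$, and $Y^+-Y^-=\epsilon\xi+r(\zeta-\tilde\zeta)$. Nonnegativity of relative entropy gives $\E\,\Phi_r(Y^-)\le m\calD(r-\epsilon)$. By convexity of $\Phi_r$,
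\begin{align}
\calD(r)-\calD(r-\epsilon)&\le\big\langle\nabla\Phi_r(Y^+),\ \epsilon\xi+r(\zeta-\tilde\zeta)\big\rangle\nonumber\\
&\le r\sqrt{u(r)}\,\big(\epsilon\|\E[\xi|G_r]\|+2r\omega\big).
\label{eq:convex}
\end{align}
The second step holds because $Y^+$ is a function of $(G_r,\tilde\xi)$ and $\E[\xi|G_r,\tilde\xi]=\E[\xi|G_r]$.

Expand $\E[\xi|G]$ in Hermite polynomials. Its constant part vanishes, and its linear part is $(\E\,\xi G^\tp)G$. Conditioning on $G_r$ multiplies the part of degree $j$ by $r^j$. Hence
\[
\|\E[\xi|G_r]\|^2\le r^2(\sqrt\sigma+\omega)^2+r^4\|\xi\|^2\le r^2(\sigma+C\theta^2).
\]
Insert this in Eq.~\eqref{eq:convex}, and use $\omega/\epsilon\le\theta^2$ and $xy\le(x^2+y^2)/2$:
\[
\frac{\calD(r)-\calD(r-\epsilon)}\epsilon\le\frac12\calD'(r)+\frac{r^3}2(\sigma+C\theta^2).
\]
Integrate over $\epsilon\le r\le2a$. The integral of the left side is at least $\calD(2a)-C\epsilon a^3$, and that of $\calD'/2$ is at most $\calD(2a)/2$. Rearranging gives
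\[
\int_0^{2a}r\big(u(r)-r^2\sigma\big)\,dr\le C\theta^2a^4 .
\]
By Eq.~\eqref{eq:expand}, $u(r)-r^2\sigma\ge-C\theta^2a^2$ on the whole interval. So some $r\in[a,(1+\theta)a]$ has $u(r)-r^2\sigma\le C\theta a^2$. Then $u(a)\le u(r)\le a^2\sigma+C\theta a^2$, as required.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We prove the two halves of Proposition~\ref{prop:value} and then complete the reduction. Throughout, $\tilde M=M_P\Theta$, so that $\|\tilde M\|_\infty\le1$ and $\|M_P\|_2^2-Ca^2\le\|\tilde M\|_2^2\le\kappa$.

\subsection{Inner bound}

Fix $n$ and $0\le P\le I$. Take independent centered Gaussians $X^*,X'^*,N_0,N_1,Z_1^*$ with covariances $P$, $I-P$, $I$, $I$, $2I$. Put $Z_2^*=\beta\tilde MZ_1^*$, where $\beta=\eta a^2/3$. Let $X,X',Z$ be the roundings of $X^*,X'^*,Z^*$ to $\calX$. Couple $W'$ to $N_0$ and $W$ to $N_1$ coordinatewise. Every coordinate then has root-mean-square error at most $C/T$. Define
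\[
Y^*=X^*+X'^*+N_0,\qquad V_1^*=\Theta\big(N_1+aF(X^*+X'^*-N_0)\big),\qquad V_2^*=a(LX^*+L'X'^*).
\]

\emph{Rounding errors.} Let $Y'=[Y^*]$. A coordinate of $Y$ can differ from that of $Y'$ only if the values before rounding differ by more than $T^{-1/2}$, or if the coordinate of $Y^*$ lies within $T^{-1/2}$ of a rounding boundary. So each coordinate of $(Y-Y')/\delta$ is an integer of mean modulus $\mu\le C/(\delta\sqrt T)=C\delta^2$. Its entropy is at most $g(\mu)+\mu$, and hence $S(Y'|Y)\le Cm\delta$.

The sum $S(Y)+E(V;Z|Y)$ is the entropy of a classical-quantum state. Exchanging its classical register $Y$ for $Y'$ increases it by at most $S(Y'|Y)$. Next condition on $Y^*$ and apply Lemma~\ref{lem:cont} to each conditional law. This gives
\[
S(Y)+E(V;Z|Y)\ge S(Y')+E(V^*;Z|Y^*)-Cm\delta .
\]
Also $S(Y')\ge m\log(\sqrt{4\pi e}/\delta)\ge\sum_i\E\,c_0(Y_i)-Cm\delta$, since $Y^*\sim{\sf N}(0,2I)$ and $\|Y\|^2\le2+C\delta$.

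\emph{The Gaussian value.} The vector $V_1^*$ is standard Gaussian and independent of $Y^*$, and $\E V_2^*V_1^{*\tp}=a^2\tilde M$. It is therefore independent of the pair $(Y^*,V_2^*-a^2\tilde MV_1^*)$. Conditioning on this pair,
\[
E(V^*;Z|Y^*)\ge E(V_1^*;Z_1+a^2\tilde M^\tp Z_2)\ge E\big(V_1^*;(I+a^2\beta\tilde M^\tp\tilde M)Z_1^*\big)-Cm\delta .
\]
For the last step, apply Lemma~\ref{lem:cont} to finite-valued approximations of the Gaussian argument and use lower semicontinuity of the entropy. By Eq.~\eqref{eq:gauss} and Taylor's theorem, the last entropy is at least $m\big(2+\frac43a^2\beta\|\tilde M\|_2^2-Ca^8\big)$. The last four terms of Eq.~\eqref{eq:F} sum to at least $-2-2\beta^2\|\tilde M\|_2^2/\eta-C\delta$. Therefore
\begin{equation}
\calF\ge\Big(\frac43a^2\beta-\frac{2\beta^2}\eta\Big)\|\tilde M\|_2^2-C\delta\ge\frac29\eta a^4\|M_P\|_2^2-C\delta .
\end{equation}
Since $\delta\le\eta^2a^4$, taking the supremum over $n$ and $P$ proves the lower bound in Proposition~\ref{prop:value}.

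\subsection{Outer bound}

Now let $n$ and the laws of $X,X',Z$ be arbitrary. Write $X_0,X_0'$ for the centered versions of $X,X'$. Couple $W'$ and $W$ to standard Gaussians $N_0$ and $N_1$ as above, keeping $X$, $X'$, $(W',N_0)$ and $(W,N_1)$ independent.

\emph{Step 1: extracting $P$.} Talagrand's inequality~\cite{Talagrand} states that a law with relative entropy $D$ bits from ${\sf N}(0,2I)$ can be coupled to it with mean squared distance at most $4D\ln2$. Centering does not increase this distance. So there is $G_0\sim{\sf N}(0,2I)$ with
\begin{equation}
\|X_0+X_0'+N_0-G_0\|\le\omega:=C(\sqrt\gamma+\delta).
\label{eq:omega}
\end{equation}
Let $\Gamma$ be the covariance of $X_0+X_0'$. Comparing standard deviations in an eigenbasis of $\Gamma$ gives $\|\sqrt{\Gamma+I}-\sqrt2I\|_2\le\omega$, and hence $\|\sqrt\Gamma-I\|_2\le3\omega$. Let $\bar X,\bar X'$ be the images of $X_0,X_0'$ under $\max(\Gamma,I)^{-1/2}$. By independence,
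\[
\|X_0-\bar X\|^2+\|X_0'-\bar X'\|^2=\|(\sqrt\Gamma-I)_+\|_2^2\le9\omega^2 .
\]
Define $P=\E\bar X\bar X^\tp$. Then $0\le P\le\min(\Gamma,I)\le I$, and
\[
\E X_0G_0^\tp-P=\E(X_0-\bar X)G_0^\tp+\E\bar X(G_0-\bar X-\bar X'-N_0)^\tp .
\]
Bessel's inequality gives $\|\E\,UU'^\tp\|_2\le\|U\|$ whenever $\E\,U'U'^\tp\le I$. We obtain
\begin{equation}
\|\E X_0G_0^\tp-P\|_2,\quad\|\E N_0G_0^\tp-I\|_2,\quad\|\E X_0'G_0^\tp-(I-P)\|_2\ \le\ C\omega .
\label{eq:cross}
\end{equation}
The second bound uses $\E N_0G_0^\tp-I=\E N_0(G_0-X_0-X_0'-N_0)^\tp$. The third follows from the first two, since the three cross-covariances sum to $2I$ up to an error $C\omega$.

\emph{Step 2: the residual signal.} Define $\xi=(\xi_1,\xi_2)$ by
\[
\xi_1=F(X_0+X_0'-N_0),\qquad\xi_2=LX_0+L'X_0'-\tfrac12L_P(X_0+X_0'+N_0).
\]
Thus $\xi=\calM(X_0,X_0',N_0)$ for a matrix with $\|\calM\|_\infty\le(2\sqrt3+\sqrt2)/10<1/2$. In particular $\|\xi\|\le1+\omega$. Let $\Sigma=\calM\,{\rm diag}(P,I-P,I)\,\calM^\tp$. Then $0\le\Sigma\le I$, and its blocks include
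\[
\Sigma_{11}=2FF^\tp,\qquad\Sigma_{21}=M_P .
\]
To check the hypotheses of Lemma~\ref{lem:cramer}, take three independent copies of $(X_0,X_0',N_0,G_0)$. Form $\mathbf X$ from $X_0$ of the first copy, $X_0'$ of the second and $N_0$ of the third. Let the $j$th block of $\mathbf X'$ be the sum of the other two summands in copy $j$, and let $\mathbf G$ collect the three copies of $G_0$. Then $\mathbf X$ and $\mathbf X'$ are independent, and $\calM\mathbf X$ has the law of $\xi$. With an independent $N'\sim{\sf N}(0,I-2\calM\calM^\tp)$, the vector $\calM\mathbf G+N'$ is standard Gaussian. The matrix $\E\,\mathbf X\mathbf G^\tp$ is block diagonal. So by Eqs.~\eqref{eq:omega} and \eqref{eq:cross}, the triple
\[
\calM\mathbf X,\qquad\calM\mathbf X'+N',\qquad\calM\mathbf G+N'
\]
satisfies the hypotheses with error $C\omega$. Working in dimension $2m$ affects only the constants.

Let $N_2$ be a fresh standard Gaussian vector and $\hat U=(N_1,N_2)+a\xi$. Lemma~\ref{lem:cramer}, with $\theta=\eta^2$ and hence $\theta^{-8}a^2=\eta^2$, gives
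\begin{equation}
a^2\big\|\E[\xi|\hat U]-a\Sigma\hat U\big\|^2\le C\eta^2(a^4+\gamma).
\label{eq:linear}
\end{equation}

\emph{Step 3: whitening.} Take the block Cholesky factorization
\[
I+a^2\Sigma=\Lambda\Lambda^\tp,\qquad\Lambda=\begin{pmatrix}\Theta^{-1}&0\\a^2\tilde M&\Lambda_2\end{pmatrix},\qquad\|\Lambda\|_\infty^2\le2,
\]
and put $U=\Lambda^{-1}\hat U$. Its law is a finite mixture of nondegenerate Gaussians. Minus the gradient of the log-density of $\hat U$, evaluated at $\hat U$, is $\hat\varrho=\hat U-a\E[\xi|\hat U]$. The corresponding vector for $U$ is $\varrho=\Lambda^\tp\hat\varrho$, so
\[
\varrho-U=\Lambda^\tp\big(\hat\varrho-(I+a^2\Sigma)^{-1}\hat U\big).
\]
Since $\|(I+a^2\Sigma)^{-1}-I+a^2\Sigma\|_\infty\le a^4$, Eq.~\eqref{eq:linear} yields
\begin{equation}
\iota=\|\varrho-U\|^2\le C\eta^2(a^4+\gamma).
\label{eq:iota}
\end{equation}

\emph{Step 4: bounding the entropy.} By Eq.~\eqref{eq:mono}, $E(V;Z|Y)\le E\big((V_1,V_2-\frac a2L_PY);Z\big)$. After centering, this signal is within $C\delta$ of $(U_1,a\xi_2)$ in the norm $\|\cdot\|$. Apply Lemma~\ref{lem:cont}, and then add $(0,N_2)$ using Eq.~\eqref{eq:mono}. The signal becomes $(U_1,\hat U_2)=(U_1,a^2\tilde MU_1+\Lambda_2U_2)$. Hence
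\begin{equation}
E(V;Z|Y)\le E(U;\tilde Z)+Cm\delta\|Z\|,\qquad\tilde Z=(Z_1+a^2\tilde M^\tp Z_2,\ \Lambda_2^\tp Z_2).
\label{eq:reduce}
\end{equation}
Put $b=\|Z_2\|$ and $\tau=\|(\E\tilde Z_1\tilde Z_1^\tp)^{1/2}-\sqrt2I\|_2$. Then
\[
\|\tilde Z_2\|^2\le2b^2,\qquad\|Z\|\le\sqrt2+\tau+2b,\qquad\|U_1\|^2\le\|V_1\|^2+C\delta(1+\omega).
\]
Moreover $\|\tilde M\tilde Z_1\|=\|\tilde M(\E\tilde Z_1\tilde Z_1^\tp)^{1/2}\|_2\le\sqrt{2\kappa}+\tau$, so
\[
\|\tilde Z_1\|^2-\|Z_1\|^2\le2a^2\langle\tilde M\tilde Z_1,Z_2\rangle\le2a^2b(\sqrt{2\kappa}+\tau).
\]
Let $\ell=\log(1/\eta)$. A tangent to $g$ gives $g(x)\le x\log(1/\delta)-\log(1-\delta)\le C\ell x+C\delta$. Apply Lemma~\ref{lem:gauss} to Eq.~\eqref{eq:reduce}, and substitute these estimates and Eq.~\eqref{eq:iota} into Eq.~\eqref{eq:F}:
\begin{align}
\calF\le{}&-\gamma-\frac{\tau^2}{12}-\frac{b^2}\eta+\frac23a^2b(\sqrt{2\kappa}+\tau)\nonumber\\
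&+C\ell(b^2+\eta^2a^4+\eta^2\gamma)+C\delta(1+\tau+b+\sqrt\gamma).
\end{align}
For small $\eta$, the terms containing $\gamma$ sum to at most $C\delta^2$. Those containing $\tau$ sum to at most $C(a^4b^2+\delta^2)$. Using $\delta\le\eta^2a^4$ and $\kappa\le1$, and then maximizing over $b$, we find
\begin{equation}
\calF\le\frac23\sqrt{2\kappa}\,a^2b-\Big(\frac1\eta-C\ell\Big)b^2+C\ell\eta^2a^4\le\frac29\eta a^4\kappa+C\ell\eta^2a^4 .
\end{equation}
This holds for every $n$ and all input laws, which completes the proof of Proposition~\ref{prop:value}.

\subsection{Completing the reduction}

If $|J|\ge2$, use Channel I, with its two classical senders in $J$ and its quantum sender outside $J$. If $|J|=1$, then $|J^c|\ge2$, and we use Channel II with its classical sender in $J$. All other senders receive one-dimensional inputs.

Given $\mathsf M$, compute the data of Proposition~\ref{prop:matrix}. The constants in Proposition~\ref{prop:value} are absolute, so they can be fixed in the algorithm. Choose an admissible $\eta$ with $C\eta\log(1/\eta)\le(\kappa_0-\kappa_1)/18$. The halting and nonhalting cases then place $\calF^*$ on opposite sides of two computable rational thresholds, which differ by $\eta a^4(\kappa_0-\kappa_1)/9$. Apply Lemma~\ref{lem:cost} with $\epsilon$ equal to a quarter of this difference. The two cases for $C_J(\calN')$ remain separated by a computable positive gap. Since $C_J(\calN'^{\otimes t})=tC_J(\calN')$, a computable tensor power has gap at least $\Delta$. This proves Theorem~\ref{thm:main}.

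For Corollary~\ref{cor}, take $\Delta>2s\epsilon$. An algorithm as in (i) would decide whether $\mathsf M$ halts. A list as in (ii) would contain a bound below $r+\Delta$ exactly when $\mathsf M$ does not halt, so the nonhalting machines could be enumerated. Finally, each $C_J^{(n)}$ is computable: the references may be taken to have the dimensions of the inputs, and $f_J$ is a computable continuous function on a product of spheres. A bound as in (iii) would therefore contradict (i).

\end{document}
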